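# Where RL Stops: Gaps, Cuts, and Scaling Laws for Separable Linear Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) sometimes solves problems far outside the sampling range of its base model, and sometimes loses problems that the base model could solve. What decides where the reasoning boundary comes to rest? We study linear softmax policies with frozen features, binary rewards, and no KL penalty, assuming that some parameter direction ranks valid responses above invalid ones. We prove a zero–one law: under policy gradient flow, almost every prompt's success probability converges to 0 or 1, and a well-connected family of prompts is solved or lost as a whole. With bounded features and a uniform margin $\gamma$, solved and lost prompts end up at distance at least $2\gamma$. This also holds for sampled GRPO with a small step size, and the constant 2 is sharp for the flow.

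Under the same margin assumption, we obtain finite-compute results. If the prompt distribution satisfies an isoperimetric inequality, the base model's average success replaces its per-prompt success in the cost of RL, and the flow obeys a log-sigmoid law at all times, up to logarithmic drift of its midpoint. For an arbitrary prompt geometry with one valid response per prompt, we bound the best achievable error above and below by a single cut functional. The bounds agree up to constants when the features are comparable to the margin and each prompt receives a bounded number of base samples and verifier calls.

## 1 Introduction

RL with verifiable rewards learns only from responses that it can sample. Its reach might therefore be limited to problems that the base model already solves within $N$ attempts. Some experiments support this view (Yue et al., 2025), while others find that long training goes well beyond it (Liu et al., 2025).

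Cheng et al. (2026) account for both outcomes with a model in which RL reweights a library of reasoning strategies. Their theorems use finitely many training prompts with orthogonal features, so strategy selection on one training prompt does not affect another. Their scaling laws are local approximations for a single training prompt. Guarantees that allow shared features measure each prompt by its own base success probability, through a lower quantile (Mousavi-Hosseini and Erdogdu, 2026) or the mean reciprocal (A. Huang et al., 2026). The quantile bound is unimprovable in the worst case. This leaves the central question open. When prompts share features, how far does RL carry success from one prompt to the next, and where does it stop?

We show that, on separable data, the answer is geometric. An on-policy update occurs only when a group of rollouts contains both a success and a failure. Each such update makes progress along a fixed direction, and their number grows only logarithmically with training time. If solved and unsolved prompts are adjacent, however, the prompts between them keep producing mixed groups. The boundary must therefore move until it reaches a place where the prompt distribution is thin.

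Our contributions, for separable linear softmax policies, are as follows.

- We prove that transfer and forgetting under gradient flow are all-or-nothing on connected families of prompts. With a uniform margin $\gamma$ and bounded features, the flow and small-step GRPO can stop only at a gap of width $2\gamma$ (Section 3).
- With that margin and an isoperimetric inequality, we show that on-policy RL reaches any target accuracy in polynomial time. In an example, $T$ training rounds outperform $\exp(\Omega(\sqrt T))$ base samples per prompt (Section 4.1).
- For every prompt geometry and base success function, we give upper and lower bounds on the minimax error in terms of cuts, assuming a uniform margin and one valid response per prompt. GRPO with one added base rollout attains a similar upper bound for arbitrary valid sets (Sections 4.2 and 4.3).
- With a uniform margin and isoperimetry, we extend the single-prompt learning curve of Cheng et al. to a whole population and to all training times, up to logarithmic factors (Section 5).

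## 2 From Strategy Selection to Prompt Geometry

### 2.1 A linear softmax model of reasoning

Prompts $x\in\mathcal X$ are drawn from a distribution $\mu$, which may be finite or continuous. Each prompt has responses $z\in[M]$, frozen Euclidean features $\psi(x,z)$, and a valid set $\emptyset\ne\mathcal M(x)\subsetneq[M]$. Define

$$
\pi_\theta(z|x)\propto e^{\langle\theta,\psi(x,z)\rangle},\qquad p_\theta(x)=\pi_\theta(\mathcal M(x)|x),\qquad \ell_\theta=\log\frac{p_\theta}{1-p_\theta},\qquad R(\theta)=\mathbb E_\mu\, p_\theta .
$$

The base model is $\theta_0$, and we write $p_t,\ell_t,R_t$ along training. The error of a policy is $1-R$, and $\operatorname{Pass@}N=\mathbb E_\mu[1-(1-p)^N]$.

The strategy selector of Cheng et al., with their ideal answer decoder, is the case $\psi(x,z)=e_z\otimes\phi(x)$.

The model also covers fixed-length autoregressive policies with token logits $\langle\theta,f(x,y_{<i},y_i)\rangle$ and a unique correct sequence $y^*$. Set $\psi(x,y)=\sum_i f(x,y^*_{<i},y_i)$. The softmax over sequences then factorizes and gives $y^*$ its autoregressive probability, so our results for gradient flow and REINFORCE apply. This includes the two-stage model with both stages trained, when each prompt has one valid strategy and one correct answer.

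A *contrast* at $x$ is a vector $\psi(x,z)-\psi(x,z')$ with $z$ valid and $z'$ invalid. Let $G(x)$ be the diameter of $\{\psi(x,z):z\in[M]\}$.

**Assumption 1 (Separability).** We have $\mathbb E_\mu G(x)^2<\infty$. There is a unit vector $u$ such that $\gamma(x):=\min_v\langle u,v\rangle>0$ for every $x$, where $v$ ranges over the contrasts at $x$.

This holds for the selector on any finite set of prompts with linearly independent features.

### 2.2 Distance and connectivity

**Assumption 2 (Prompt distance).** $(\mathcal X,d)$ is a separable metric space, with infinite distances allowed, and all data are Borel. For all $\theta$ and all $x,x'$ at finite distance,

$$|\ell_\theta(x)-\ell_\theta(x')|\le\|\theta\|\,d(x,x').$$

This assumption specifies how distance is measured. It holds if a validity-preserving bijection between the responses at $x$ and $x'$ moves each contrast by at most $d(x,x')$. For the selector, one can take $d=\sqrt2\|\phi(x)-\phi(x')\|$ when $\mathcal M(x)=\mathcal M(x')$, and $d=\infty$ otherwise.

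The *collar* of a set $U$ is $\partial_\rho U=\{x\notin U:d(x,U)\le\rho\}$. A probability measure $\nu$ is **$h$-expanding** if, for all Borel $U$ and all $\rho>0$,

$$\nu(\partial_\rho U)\ge(1-e^{-h\rho})\,\nu(U)\,(1-\nu(U)).$$

We call $\nu$ *expanding* if this isoperimetric inequality holds for some $h>0$. Every $L$-Lipschitz image of a standard Gaussian, in any dimension, is $1/(2L)$-expanding (Lemma A.1). The uniform distribution on a cube is one such image.

### 2.3 Optimization dynamics

We consider the policy gradient flow $\dot\theta_t=\nabla R(\theta_t)$ and its sampled versions $\theta_{t+1}=\theta_t+\eta\xi_t$.

In round $t$, a group method draws $x_t\sim\mu$ and $g\ge2$ responses from the current policy. Suppose $k$ of them are valid, and let $\bar\psi^+$ and $\bar\psi^-$ be the mean features of the valid and invalid responses. Then $\xi_t=0$ if $k\in\{0,g\}$, and otherwise

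$$\xi_t=w_k(\bar\psi^+-\bar\psi^-),\qquad \frac{k(g-k)}{g(g-1)}\le w_k\le1 .$$

The lower endpoint is the leave-one-out estimator. The choice $w_k=\sqrt{k(g-k)}/g$ is GRPO (Shao et al., 2024) with one unclipped gradient step per group. When the valid response is unique, we also allow REINFORCE, which has $g=1$ and $\xi_t=\mathbb 1\{\text{success}\}\nabla\log p_t(x_t)$. We call all of these *on-policy rules*.

## 3 All-or-Nothing Transfer and Forgetting

### 3.1 A zero–one law

**Theorem 3.1 (Zero–one law).** *Under Assumptions 1 and 2, run the flow from any base model. There is a set $S$ such that*

$$p_t(x)\to\mathbb 1_S(x)\quad\text{for }\mu\text{-almost every }x.$$

*Moreover, $\nu(S)\in\{0,1\}$ for every expanding probability measure $\nu$ that satisfies $d\nu\le C\gamma(x)\,d\mu$ for some finite $C$.*

**Corollary 3.2 (Whole strategies are kept or lost).** *Let $\psi(x,z)=e_z\otimes x$, where $x\in\mathbb R^n$ has a continuous positive density and a finite second moment. Suppose the valid strategy is $z^*(x)=\arg\max_z\langle\theta^*_z,x\rangle$ for distinct $\theta_1^*,\dots,\theta_M^*$. For every base model there is a nonempty $\mathcal Z\subseteq[M]$ such that, under the flow,*

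$$p_t(x)\to\mathbb 1\{z^*(x)\in\mathcal Z\}\quad\text{almost everywhere.}$$

Proofs for this section are in Appendix B. In the corollary, a strategy that survives on a positive-measure set is learned on almost all prompts that require it, however small their base success probabilities. **RL can thus expand the boundary across prompts while only reweighting a fixed library of strategies.**

### 3.2 The boundary stops only at a gap

With a uniform margin, RL also crosses empty regions of prompt space.

**Assumption 3 (Uniform margin).** For constants $\gamma>0$ and $G<\infty$, every prompt satisfies $\gamma(x)\ge\gamma$ and $G(x)\le G$.

**Theorem 3.3 (Gap law).** *Under Assumptions 1–3, run the flow, or an on-policy rule with $\eta\le\gamma^2/(6gG^4)$, from any base model. Almost surely there is a set $S$ with $\mu(S)>0$ such that, after removing a $\mu$-null set, $p_t\to\mathbb 1_S$ and*

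$$d(x,x')\ge2\gamma\qquad\text{for all }x\in S,\ x'\notin S.$$

*In particular, $R_t\to1$ unless the support of $\mu$ splits into two nonempty parts at distance at least $2\gamma$.*

The next result shows that the constant 2 cannot be increased for the flow.

**Proposition 3.4 (Forgetting at the critical gap).** *For every $\varepsilon\in(0,1)$ there is an instance with three prompts and two strategies, satisfying Assumptions 1–3, on which the flow has $R_0\le\varepsilon$ and $\lim R_t\ge1-\varepsilon$. One prompt has base success at least $1-\varepsilon$ and limiting success $0$, although it lies within $(2+\varepsilon)\gamma$ of a solved prompt.*

For every fixed $N$, the trained policy's Pass@$N$ tends to $\mu(S)$. The base model's Pass@$N$ tends to 1 as $N\to\infty$. The base model therefore overtakes the limiting policy at large budgets exactly when $\mu(S)<1$. Under Theorem 3.3, **permanent loss of coverage on the training distribution requires a gap in that distribution.**

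## 4 Expansion and Limits of Finite-Budget Coverage

We next bound the compute needed to move the boundary. For a horizon $T$ and $\delta\in(0,1/2]$, set

$$r=4\|\theta_0\|+\frac{100}{\gamma}\log\frac{MgT}{\delta},\qquad K=\frac{5r}{\eta\gamma}.\tag{4.1}$$

Both quantities are logarithmic in $T$ and $M$ and do not involve the feature dimension. Proofs for this section are in Appendix C.

### 4.1 On-policy RL beyond the base model

**Theorem 4.1 (Expansion).** *Suppose Assumptions 1–3 hold and $\mu$ is $h$-expanding. Let $\varepsilon\in(0,1)$, and run an on-policy rule with*

$$\eta\le\frac{\gamma^2}{6gG^4\log_2(1/\delta)},\qquad T>\frac{52\,g^2K\,(1+r/h)}{\min\{R_0,\varepsilon\}}.$$

*Then $R_T\ge1-\varepsilon$ with probability at least $1-3\delta$.*

The base model enters only through its average success $R_0$ and its norm. Most prompts may have base success exponentially small in that norm.

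For example, take $x$ uniform on $[0,1]$ and two responses with contrast $(1,x)$, so that $\gamma=1$ and $G=\sqrt2$. With $\theta_0=b(\varepsilon,-1)$ we have $\ell_0(x)=b(\varepsilon-x)$ and $R_0\ge\varepsilon/2$. Also,

$$\operatorname{Pass@}N(\pi_{\theta_0})\le\mathbb E\min\{1,Ne^{\ell_0}\}\le\varepsilon+\frac{1+\log N}{b}.$$

Base coverage is thus at most $2\varepsilon$ for all $N\le e^{\varepsilon b-1}$. For fixed $\varepsilon,\delta,g$, RL reaches Pass@1 at least $1-\varepsilon$ in $O(b^2)$ rounds.

### 4.2 A cut law for the reasoning boundary

A general prompt distribution may have bottlenecks, and a base model may succeed on both sides of them. We now describe what the best learner can achieve.

The learner accesses a reference policy $\pi_{\rm ref}$, with success function $p_{\rm ref}$, by sampling. In each of $T$ rounds it sees a fresh prompt and that prompt's features. It may then draw at most $g$ reference responses and make at most $g$ verifier calls. It outputs a policy that acts on a prompt and its features. The learner may know $\mathcal X$, $d$, $\mu$, and $p_{\rm ref}$.

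Information can enter a region $U$ through its collar or through a reference success inside it. Accordingly, define

$$\operatorname{cut}_\rho(U)=\mu(\partial_\rho U)+\int_Up_{\rm ref}\,d\mu,\qquad \Xi_\rho(c)=\sup\{\mu(U):\operatorname{cut}_\rho(U)\le c\}.$$

Thus $\Xi_\rho(c)$ is the largest mass that can lie behind a cut of capacity $c$.

**Theorem 4.2 (Cut law).** *Fix any separable metric probability space $(\mathcal X,d,\mu)$, any Borel $p_{\rm ref}:\mathcal X\to[0,1]$, and $\gamma>0$. Consider tasks on this space that satisfy Assumptions 1–3, have one valid response per prompt, and have reference success $p_{\rm ref}$.*

**(I) Achievability.** *There is a learner with $g=2$ whose error on every such task is, with probability at least $1-\delta$, at most*

$$\Xi_{\gamma/3}\!\left(\frac{3G^2}{\gamma^2\delta T}\right).$$

**(II) Impossibility.** *Let $\operatorname{cut}_{3\gamma}(U)\le1/(4gT)$. For every learner there is such a task, with $G=2\gamma$ and $M=8gT+2$, on which its error is at least $\mu(U)/4$ with probability at least $1/3$.*

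For $G=2\gamma$ and $g=2$, the minimax error at confidence $3/4$ therefore lies between

$$\tfrac14\,\Xi_{3\gamma}\big(1/(8T)\big)\qquad\text{and}\qquad\Xi_{\gamma/3}\big(48/T\big).$$

These bounds hold separately for each geometry and each base success function. **In the minimax sense, the prompts beyond reach after $T$ rounds are those behind a cut of capacity about $1/T$.**

### 4.3 One base rollout per group

On-policy training need not reach this boundary. In Proposition 3.4 the flow has positive limiting error, although $\Xi_\rho(c)=0$ for small $c$ when the reference is the base model.

The *anchored* version of an on-policy rule also draws $z^{\rm ref}\sim\pi_{\rm ref}(\cdot|x_t)$. Let $z_1$ be the first on-policy response. Set $\xi^{\rm ref}=\psi(x_t,z^{\rm ref})-\psi(x_t,z_1)$ if $z^{\rm ref}$ is valid and $z_1$ is invalid, and $\xi^{\rm ref}=0$ otherwise. For REINFORCE, use $\xi^{\rm ref}=\mathbb 1\{z^{\rm ref}\text{ valid}\}\nabla\log p_t(x_t)$ instead. The anchored update is the average of $\xi^{\rm ref}$ and the on-policy update.

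**Theorem 4.3 (Anchored RL).** *Under Assumptions 1–3, run an anchored rule with $\eta\le1/G^2$ from any $\theta_0$. Choose a checkpoint $\tau$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-2\delta$, for every $\rho>0$,*

$$1-R_\tau\le\Xi_\rho\!\left(\frac{8e^{\rho r}K}{\delta T}\right)+\frac{4K}{\delta T}.$$

*If all contrasts, over all prompts, have pairwise nonnegative inner products, the same bound holds without anchoring, with $\pi_{\rm ref}=\pi_{\theta_0}$.*

Take $\theta_0=0$, $\eta=1/G^2$, and $\rho=1/r$. The bound then matches Theorem 4.2(I) up to logarithmic factors in the radius and capacity, plus the additive term $4K/(\delta T)$. Group rules allow any number of valid responses.

**Proposition 4.4 (Average coverage replaces per-prompt coverage).** *For every $\alpha>0$,*

$$\Xi_\rho(c)\le\mu\{p_{\rm ref}<\alpha\}+c/\alpha.$$

*If $\mu=\sum_j\omega_j\mu_j$ is a mixture of $h$-expanding measures and $\bar p_j=\mathbb E_{\mu_j}p_{\rm ref}$, then also*

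$$\Xi_\rho(c)\le\sum_{j:\,\bar p_j<\alpha}\omega_j+\frac{c}{\alpha(1-e^{-h\rho})}.$$

The first inequality ignores geometry and gives the likelihood-quantile dependence of Mousavi-Hosseini and Erdogdu. The second shows that the base model only needs a non-negligible average success on each connected family.

## 5 Scaling Laws at All Compute Levels

Khatri et al. (2025) fit RL curves by $R_0+(A-R_0)/(1+(C_{\rm mid}/C)^B)$. For one prompt, Cheng et al. approximate this form locally. Their analysis rests on the nearly linear growth in time of $H(R_t)$, where $H'(y)=[y(1-y)]^{-2}$. We show that an expanding population follows the same law up to logarithmic factors. Set

$$r_t=\|\theta_0\|+\frac{1+2\log\big(M(1+\gamma^2t)\big)}{\gamma},\qquad\Gamma_t=13\,(1+r_t/h).$$

**Theorem 5.1 (Global scaling law).** *Under Assumptions 1–3, run the flow from any base model.*

**(I)** *If $\mu$ is $h$-expanding, then for every $t>0$,*

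$$\frac{\gamma^2t}{\Gamma_t^2}\le H(R_t)-H(R_0)\le G^2t,$$

*and*

$$R_t=R_0+\frac{1-R_0}{1+C_{\rm mid}(t)/t},\qquad\frac1{G^2}\le(1-R_0)\,C_{\rm mid}(t)\le\frac{\Gamma_t^2}{\gamma^2R_0^2}.$$

**(II)** *If $\mu$ is a finite mixture of expanding measures, the ceiling $A=\lim R_t$ is the sum of a nonempty subset of the mixture weights. There are instance-dependent constants $c,C>0$ such that, for large $t$,*

$$c/t\le A-R_t\le C\log^2t/t.$$

The proof is in Appendix D. With flow time as compute, the exponent in this setting is $B=1$, and the ceiling is the mass of the families that survive.

## 6 Related Work

**Base-model coverage.** Foster et al. (2025) establish a computational role for coverage in exploration. A. Huang et al. (2026) give policy optimization methods whose cost is polynomial in $\mathbb E[1/p_0]$. The closest finite-time results are those of Mousavi-Hosseini and Erdogdu (2026), who prove matching likelihood-quantile bounds for separable autoregressive models. They also combine current and base rollouts. Their fully on-policy guarantee applies to a fraction of prompts about equal to the base model's mean success. Theorem 4.1 reaches all but an arbitrarily small fraction under expansion, and Theorem 4.2 replaces the worst case over geometries by bounds for each geometry.

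**Forgetting and implicit curricula.** He et al. (2026) study finite prompt sets with unique correct answers, at any fixed step size. They find a sharp margin that prevents loss, give failure examples with at most three prompts, and describe surviving subsets by a max-margin test. For finite sets that test is closely related to our gap law, and their proof also compares radial growth with update frequency. We treat arbitrary prompt distributions and valid sets, and our zero–one law needs no uniform margin. Y. Huang et al. (2026) prove an easy-to-hard relay for a transformer on a compositional task. Shen et al. (2026) find experimentally that replaying successes preserves coverage, which is consistent with Theorem 4.3.

**Expansion and margin arguments.** The idea that expansion lets labels spread comes from co-training and self-training (Balcan et al., 2004; Wei et al., 2021). Gradual domain adaptation uses a related margin argument (Kumar et al., 2020). Diakonikolas et al. (2020) show that stationary points of a sigmoid loss identify a halfspace under well-behaved marginals. Our potentials descend from the perceptron bound (Novikoff, 1962) and from analyses of implicit bias (Ji et al., 2020). The use of gradient noise that vanishes with the learning signal follows Mei et al. (2023).

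## 7 Conclusion and Discussion

For separable linear softmax policies, the geometry of the prompt distribution constrains the reasoning boundary. Connected families are learned or lost together. With a uniform margin, on-policy training stops only at gaps, and cuts govern the best error attainable with finite compute.

The results assume frozen features, exact verification, and no KL penalty, and they concern prompts from the training distribution. The lower bound assumes sampling access to the base model. We do not determine which families unanchored RL loses when they interfere. Extending the gap law to learned representations remains open.

## Appendix A. Basic Estimates

Write $q=p(1-p)$, $D=\mathbb E_\mu q$, and $\sigma(y)=1/(1+e^{-y})$. Then $\nabla p=q\nabla\ell$ and $e^{-|\ell|}/4\le q\le e^{-|\ell|}$.

The gradient $\nabla\ell=\mathbb E_\pi[\psi\mid\text{valid}]-\mathbb E_\pi[\psi\mid\text{invalid}]$ is a convex combination of contrasts. The Hessian is the difference of the two conditional covariances. Hence

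$$\langle\nabla\ell,u\rangle\ge\gamma(x),\qquad\|\nabla\ell\|\le G(x),\qquad\|\nabla^2\ell\|\le G(x)^2.\tag{A.1}$$

In particular, $\nabla R$ is Lipschitz and the flow exists for all time.

The logit of a valid $z$ is at most the log-partition function of the valid set. The conditional mean of the invalid logits is their log-partition function minus an entropy, which is at most $\log M$. Therefore

$$\big\langle\theta,\ \psi(x,z)-\mathbb E_\pi[\psi\mid\text{invalid}]\big\rangle\le\ell+\log M,\qquad\langle\theta,\nabla\ell\rangle\le\ell+\log M.\tag{A.2}$$

We use Ville's inequality: a nonnegative supermartingale with initial value $Y_0>0$ ever reaches $Y_0/\delta$ with probability at most $\delta$. Note also that $\gamma\le G$ under Assumption 3.

**Lemma A.1.** *An $L$-Lipschitz image $\nu$ of a standard Gaussian is $1/(2L)$-expanding.*

*Proof.* Let $\Phi$ be the normal distribution function. By Gaussian isoperimetry (Borell, 1975), the $s$-neighborhood of a Borel set of Gaussian measure $m$ has measure at least $\Phi(\Phi^{-1}(m)+s)$. Apply this to the preimage of $U$, with $m=\nu(U)\in(0,1)$ and $s=\rho/L$.

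The Gaussian hazard rate is increasing, so $\Phi'\ge\sqrt{2/\pi}\min\{\Phi,1-\Phi\}$. Thus $(\operatorname{logit}\Phi)'\ge1/2$, and

$$\nu(U\cup\partial_\rho U)\ge\sigma\big(\operatorname{logit}m+\rho/(2L)\big).$$

Conclude with the identity $\sigma(y+s)-\sigma(y)=\sigma(y+s)(1-\sigma(y))(1-e^{-s})$. ∎

**Lemma A.2 (A boundary produces signal).** *Under Assumption 2, let $r>0$, $\|\theta\|\le r$, and $U=\{\ell_\theta\le0\}$. For a probability measure $\nu$, put $R_\nu=\mathbb E_\nu p_\theta$ and $D_\nu=\mathbb E_\nu q_\theta$. Then*

$$\nu(\partial_\rho U)\le4e^{\rho r}D_\nu,\qquad|1-R_\nu-\nu(U)|\le2D_\nu .$$

*If $\nu$ is $h$-expanding, then $R_\nu(1-R_\nu)\le13(1+r/h)D_\nu$.*

*Proof.* On the collar, $0<\ell_\theta\le\rho r$, so $q\ge e^{-\rho r}/4$. This gives the first inequality. The second follows from $|1-p-\mathbb 1_U|=\min\{p,1-p\}\le2q$.

For the last claim, take $\rho=1/r$ and use $(1-e^{-y})^{-1}\le1+1/y$ to obtain

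$$\nu(U)(1-\nu(U))\le4e(1+r/h)D_\nu.$$

The map $m\mapsto m(1-m)$ is 1-Lipschitz on $[0,1]$, and $4e+2<13$. ∎

**Lemma A.3 (Sampled updates).** *Under Assumptions 1 and 3, every on-policy or anchored rule has a weight $a=a(\theta,x)\in[0,g(1-p)]$ such that, conditionally on $\theta$ and $x$,*

$$\|\xi\|\le G,\qquad\mathbb E\|\xi\|\le Ga,\qquad\mathbb E\langle\xi,u\rangle\ge\gamma a,\qquad\mathbb E\langle\xi,\theta\rangle\le a(\ell+\log M).\tag{A.3}$$

*For an on-policy rule, $\mathbb E\xi=a\nabla\ell$, where $a$ is a smooth function of $\ell$ with $q\le a\le gq$ and $|a'|\le ga$. For an anchored rule, $a\ge\frac12(p+p_{\rm ref})(1-p)$.*

*Proof.* For a group rule and $0<k<g$, we have $\mathbb E[\bar\psi^+-\bar\psi^-\mid k]=\nabla\ell$. Take

$$a=\sum_{k=1}^{g-1}w_k\binom gkp^k(1-p)^{g-k}.$$

Since $\mathbb E[k(g-k)]=g(g-1)q$ and $w_k\le1\le k(g-k)/(g-1)$, we get $q\le a\le gq$. Differentiation in $\ell$ multiplies the $k$th term by $k-gp$, so $|a'|\le ga$. For REINFORCE, $\nabla\log p=(1-p)\nabla\ell$ and $a=q$. In both cases (A.1) and (A.2) give (A.3).

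The same inequalities show that $\xi^{\rm ref}$ satisfies (A.3) with weight $p_{\rm ref}(1-p)$. Finally, (A.3) is preserved by averaging. ∎

We write $\bar a=\mathbb E_\mu a$. By (A.3), $\mathbb E[\|\xi\|^2\mid\theta]\le G^2\bar a$.

## Appendix B. Proofs for Transfer and Forgetting

### B.1 The zero–one law

*Proof of Theorem 3.1.* Since $\dot R=\|\dot\theta\|^2$, we have $\int_0^\infty\|\dot\theta\|^2dt\le1$. By (A.1),

$$\|\dot\theta\|\ge\langle\dot\theta,u\rangle\ge\mathbb E_\mu[\gamma(x)q_t(x)],\qquad|\dot p_t(x)|\le G(x)q_t(x)\|\dot\theta\|.$$

It follows that

$$\mathbb E_\mu\left[\frac{\gamma(x)}{G(x)}\int_0^\infty|\dot p_t(x)|\,dt\right]\le\int_0^\infty\|\dot\theta\|^2dt\le1 .$$

Hence $p_t(x)$ converges for almost every $x$.

Cauchy–Schwarz gives $\|\theta_t\|\le\|\theta_0\|+\sqrt t$. Because $\int^\infty dt/t$ diverges, square integrability of $\dot\theta$ yields times $t_j\to\infty$ with

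$$(1+\|\theta_{t_j}\|)\,\|\dot\theta_{t_j}\|\to0.\tag{B.1}$$

Fatou's lemma now gives $\mathbb E_\mu[\gamma(x)\lim_t q_t(x)]=0$. The limit of $p_t$ is therefore an indicator $\mathbb 1_S$.

For $\nu$ as in the theorem, $D_\nu\le C\|\dot\theta\|$. Apply Lemma A.2 with $r=1+\|\theta_{t_j}\|$. By (B.1), $R_\nu(1-R_\nu)\to0$ along $t_j$. Dominated convergence gives $R_\nu\to\nu(S)$, so $\nu(S)\in\{0,1\}$. ∎

*Proof of Corollary 3.2.* Discard the null set of ties. Each cell $\Omega_z=\{x:z^*(x)=z\}$ is open and convex. With $u=\theta^*/\|\theta^*\|$, the margin $\gamma(x)$ is continuous and positive on each cell.

The uniform measure on a closed cube inside $\Omega_z$ is expanding by Lemma A.1, and is bounded by a multiple of $\gamma(x)\,d\mu$. Thus $\mathbb 1_S$ is almost everywhere constant on each such cube. By connectedness, it is almost everywhere constant on $\Omega_z$. Finally, $\mu(S)\ge R_0>0$. ∎

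### B.2 Stability of sampled training

**Lemma B.1.** *Under Assumptions 1 and 3, run an on-policy rule with $\eta\le\gamma^2/(6g\lambda G^4)$, where $\lambda\ge1$.*

1. *We have $\mathbb E\sum_t\bar a_t^2<\infty$.*
2. *There is a function $Q(\theta)\in[O/g,\,gO]$, where $O=R/(1-R)$, such that $Q(\theta_t)^{-\lambda}$ is a supermartingale.*

*Proof.* Define

$$J=\mathbb E_\mu\int_{-\infty}^{\ell}a(y)\,dy,\qquad\bar J=\mathbb E_\mu\int_\ell^\infty a(y)\,dy,\qquad Q=J/\bar J.$$

Then $R\le J\le gR$ and $1-R\le\bar J\le g(1-R)$, which gives the range of $Q$. Also $\nabla J=-\nabla\bar J=\mathbb E[\xi\mid\theta]$, and

$$\gamma\bar a\le\|\nabla J\|\le G\bar a,\quad\|\nabla^2J\|\le2gG^2\bar a,\quad\|\nabla\log\bar a\|\le gG,\quad\bar a\le g\min\{J,\bar J\}.$$

A step has length at most $\eta G$, so $\bar a$ changes by a factor of at most 2 along it. Taylor's theorem gives

$$\mathbb E[J_{t+1}-J_t\mid\theta_t]\ge\eta\bar a_t^2(\gamma^2-2\eta gG^4)\ge\tfrac23\eta\gamma^2\bar a_t^2.$$

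Since $0\le J\le g$, the first claim follows.

For the second, let $b=\bar a(1/J+1/\bar J)\le2g$ and $W=Q^{-\lambda}$. Differentiation gives

$$\|\nabla\log Q\|\le Gb,\qquad\|\nabla^2\log Q\|\le3gG^2b,\qquad\|\nabla^2W\|\le5g\lambda^2G^2bW.$$

The function $\log(bW)$ is $4g\lambda G$-Lipschitz. Hence $bW$ changes by a factor of at most $e^{2/3}<2$ along a step. Moreover, $\langle\nabla W,\nabla J\rangle\le-\lambda\gamma^2\bar a\,bW$. Thus

$$\mathbb E[W_{t+1}\mid\theta_t]\le W_t-\eta\lambda\bar a_tb_tW_t\,(\gamma^2-5\eta g\lambda G^4)\le W_t.\qquad∎$$

### B.3 The gap law

*Proof of Theorem 3.3.*

**Step 1: convergence.** For the flow, use Theorem 3.1 and $\mu(S)\ge R_0$.

For a sampled rule, $q(x)$ changes by a factor of at most 2 along a step. Hence $|p_{t+1}(x)-p_t(x)|\le2\eta Gq_t(x)\|\xi_t\|$. Since $D_t\le\bar a_t$, Lemma B.1 with $\lambda=1$ gives

$$\mathbb E\sum_t\mathbb E_\mu|p_{t+1}-p_t|\le2\eta G^2\,\mathbb E\sum_t\bar a_t^2<\infty.$$

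Almost surely, therefore, $p_t$ converges $\mu$-almost everywhere and $D_t\to0$. The limit is an indicator $\mathbb 1_S$. The nonnegative supermartingale $1/Q(\theta_t)$ is almost surely bounded, so $\mu(S)>0$.

In both cases $\|\theta_t\|\to\infty$, because $|\ell_t|\le G\|\theta_t\|+\log M$.

**Step 2: times of small signal.** Fix $\gamma'\in(0,\gamma)$. We claim that, almost surely, $D_t\le e^{-\gamma'\|\theta_t\|}$ at arbitrarily large times.

Since $a\le ge^{-|\ell|}$, we have $\ell\le\log(g/a)$. By (A.3) and Jensen's inequality,

$$\mathbb E[\langle\xi,\theta\rangle\mid\theta]\le\bar a\log(gM/\bar a).$$

Put $\kappa=(\gamma-\gamma')/2$ and $F(\theta)=\|\theta\|-\langle\theta,u\rangle\ge0$. Define

$$\mathcal B=\big\{\theta:\ \kappa\|\theta\|\ge1+\log(gM),\ \ \log(1/\bar a(\theta))\le\gamma'\|\theta\|\big\}.$$

Concavity of the square root gives

$$\|\theta+\eta\xi\|\le\|\theta\|+\frac{2\eta\langle\theta,\xi\rangle+\eta^2\|\xi\|^2}{2\|\theta\|}.$$

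Since $\eta G^2\le1$, for $\theta_t\in\mathcal B$ we obtain

$$\mathbb E[F(\theta_{t+1})-F(\theta_t)\mid\theta_t]\le\eta\bar a_t\left(\frac{\log(gM/\bar a_t)+1/2}{\|\theta_t\|}-\gamma\right)\le-\eta\kappa\bar a_t.$$

Fix $t_0$ and let $\tau$ be the first $t\ge t_0$ with $\theta_t\notin\mathcal B$. Summing and using (A.3),

$$\mathbb E\sum_{t_0\le t<\tau}\|\xi_t\|\le\frac{G\,\mathbb EF(\theta_{t_0})}{\eta\kappa}<\infty.$$

On $\{\tau=\infty\}$ the parameters would be almost surely bounded, contradicting Step 1. So the trajectory is outside $\mathcal B$ at arbitrarily large times. The first condition defining $\mathcal B$ eventually holds, so the second must fail at those times. Since $D\le\bar a$, the claim follows.

For the flow, take $a=q$ and $g=1$. The same computation gives $\dot F\le-\kappa D$ in $\mathcal B$, and $\|\dot\theta\|\le GD$ gives the same contradiction.

**Step 3: separation.** Fix a trajectory on which Steps 1 and 2 hold for every $\gamma'=\gamma-1/j$ with integer $j>2/\gamma$. Choose $t_j\to\infty$ such that

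$$\|\theta_{t_j}\|\ge j^2,\qquad D_{t_j}\le e^{-(\gamma-1/j)\|\theta_{t_j}\|}.$$

From $q\ge e^{-|\ell|}/4$ and Markov's inequality,

$$\mu\big\{|\ell_{t_j}|\le(\gamma-2/j)\|\theta_{t_j}\|\big\}\le4e^{-j}.$$

By Borel–Cantelli, almost every prompt belongs to only finitely many of these sets. Take two such prompts $x\in S$ and $x'\notin S$ at which $p_t\to\mathbb 1_S$. For large $j$,

$$\|\theta_{t_j}\|\,d(x,x')\ge\ell_{t_j}(x)-\ell_{t_j}(x')\ge2(\gamma-2/j)\|\theta_{t_j}\|.$$

Hence $d(x,x')\ge2\gamma$. If $\mu(S)<1$, the closures of the two classes split the support into nonempty parts at distance at least $2\gamma$. ∎

*Proof of Proposition 3.4.* Take two responses with $\ell_\theta(x)=\langle\theta,v(x)\rangle$, and let $d(x,x')=\|v(x)-v(x')\|$. This is the two-strategy selector with $\phi=v/\sqrt2$, in the coordinate $(\theta_1-\theta_2)/\sqrt2$. Use

$$v_0=(1,0),\qquad v_+=(c,b),\qquad v_-=(-c,b),$$

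with masses $1-2\omega,\omega,\omega$, where $c>1$ and $b>0$.

The direction $u\propto(b,1+c)$ has margin $\gamma=b/\sqrt{b^2+(1+c)^2}$. Choose $c$ near 1 and $b$ large, so that $\|v_+-v_-\|=2c\le(2+\varepsilon)\gamma$.

Write $\theta=(\alpha,\beta)$ and start at $(-\alpha_0,0)$. Suppose $\omega\le1/(16ec)$. While $|b\beta|\le1$,

$$\dot\alpha\ge\tfrac18e^{-|\alpha|}-\omega c\,e^{1-c|\alpha|}\ge\tfrac1{16}e^{-|\alpha|},\qquad0\le\dot\beta\le2\omega b\,e^{1-c|\alpha|}.$$

Integrating $d\beta/d\alpha$ over the real line gives $\beta\le64e\omega b/(c-1)$. For small $\omega$ this is less than $1/b$, whatever the value of $\alpha_0$. Thus $|b\beta|<1$ for all time and $\alpha\to\infty$.

Prompts $v_0$ and $v_+$ are solved, while $v_-$ is lost, so $R_t\to1-\omega$. As $\alpha_0\to\infty$, the base success on $v_-$ tends to 1 and $R_0\to\omega$. Take $\omega<\varepsilon$ and $\alpha_0$ large. ∎

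## Appendix C. Proofs for Finite-Budget Coverage

### C.1 The total signal is logarithmic

**Lemma C.1.** *Under Assumptions 1 and 3, run an on-policy or anchored rule with $\eta\le1/G^2$, and let $r,K$ be as in (4.1). With probability at least $1-\delta$,*

$$\max_{t\le T}\|\theta_t\|\le r,\qquad\sum_{t<T}\bar a_t\le K.$$

*Proof.* Let $\Lambda=r/4$, $V_t=\|\theta_t-\Lambda u\|^2$, and $\Delta_t=V_{t+1}-V_t$. From $a\le ge^{-\ell}$ we get $a\ell\le a\log(gT)+1/T$. By (A.3),

$$\mathbb E[\Delta_t\mid\theta_t]\le2\eta\bar a_t\big(\log(MgT)+\tfrac12-\Lambda\gamma\big)+\frac{2\eta}T\le-\eta\Lambda\gamma\bar a_t+\frac{2\eta}T.$$

Let $\tau$ be the first time that $V_t>9\Lambda^2$. For $t<\tau$ we have $|\Delta_t|\le7\eta\Lambda\|\xi_t\|$, because $\eta G\le\Lambda$. Hence $\mathbb E[\Delta_t^2\mid\theta_t]\le49\eta\Lambda^2\bar a_t$.

Set $\lambda=\gamma/(100\Lambda)$. Then $\lambda|\Delta_t|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$ gives

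$$\mathbb E[e^{\lambda\Delta_t}\mid\theta_t]\le\exp\!\big(\lambda[-\tfrac12\eta\Lambda\gamma\bar a_t+2\eta/T]\big).$$

Thus $\exp\big(\lambda[V_t+\frac12\eta\Lambda\gamma\sum_{s<t}\bar a_s-2\eta t/T]\big)$, stopped at $\tau$, is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, every $t\le\min\{T,\tau\}$ satisfies

$$V_t+\tfrac12\eta\Lambda\gamma\sum_{s<t}\bar a_s\le V_0+2\eta+\frac{\log(1/\delta)}\lambda\le4\Lambda^2+\Lambda^2+4\Lambda^2.$$

On this event $\tau>T$. Therefore $\|\theta_t\|\le4\Lambda$ for $t\le T$, and $\sum_{t<T}\bar a_t\le18\Lambda/(\eta\gamma)\le K$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.1 with $\lambda=\log_2(1/\delta)$. By Ville's inequality, after any bounded stopping time the odds $R/(1-R)$ never fall by more than a factor $2g^2$, except with probability $\delta$.

Let $\tau$ be the first time that $1-R_t\le\varepsilon/(2g^2)$. Use the preceding statement at times $0$ and $\min\{\tau,T\}$. With probability at least $1-2\delta$, we have $R_t\ge R_0/(2g^2)$ for all $t$, and $R_T\ge1-\varepsilon$ if $\tau<T$.

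Intersect this event with that of Lemma C.1. If $\tau\ge T$, Lemma A.2 gives

$$\frac{T\min\{R_0,\varepsilon\}}{4g^2}\le\sum_{t<T}R_t(1-R_t)\le13(1+r/h)K.$$

This contradicts the condition on $T$. ∎

### C.2 The cut law

*Proof of Theorem 4.2(I).* Let $m_\theta(x)=\min_v\langle\theta,v\rangle$, where $v$ ranges over the contrasts at $x$. The valid response is unique, so $m_\theta=\lim_{c\to\infty}\ell_{c\theta}/c$. Hence $m_\theta$ is $\|\theta\|$-Lipschitz.

Start at $\theta=0$. In each round, verify one highest-scoring response and one reference response. If either is valid, all contrasts at the prompt are known. In that case, if $m_\theta(x)\le G^2$, add a minimizing contrast to $\theta$.

An update increases $\langle\theta,u\rangle$ by at least $\gamma$ and $\|\theta\|^2$ by at most $3G^2$. After $n$ updates, $\gamma n\le\|\theta\|\le G\sqrt{3n}$. So there are at most $3G^2/\gamma^2$ updates, and $\|\theta\|\le3G^2/\gamma$ throughout.

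Let $U_t=\{m_{\theta_t}\le0\}$. On $\partial_{\gamma/3}U_t$ we have $0<m_{\theta_t}\le G^2$, so an update is certain. On $U_t$, every reference success causes an update. Therefore

$$\sum_{t<T}\mathbb E\operatorname{cut}_{\gamma/3}(U_t)\le3G^2/\gamma^2.$$

Output the greedy policy at a uniformly random round $\tau$. Its error is at most $\mu(U_\tau)$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 4.2(II).* We may assume $\mu(U)>0$. Let $U^+=U\cup\partial_{3\gamma}U$ and $\lambda(x)=\min\{1,d(x,U)/(3\gamma)\}$. Take orthonormal vectors $e_0,\dots,e_M$. For each secret $s\in\{3,\dots,M\}$, define a task as follows.

- On $U^+$, response $s$ is valid and $\psi(x,z)=\sqrt2\gamma\,[(1-\lambda(x))e_z+\lambda(x)\mathbb 1_{z=s}e_0]$.
- Outside $U^+$, response $1$ is valid and $\psi(x,z)=\sqrt2\gamma\,\mathbb 1_{z=1}e_0$.
- The reference returns the valid response with probability $p_{\rm ref}(x)$, and response $2$ otherwise.

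After exchanging labels $1$ and $s$ outside $U^+$, the contrasts at every prompt are

$$\sqrt2\gamma\,[(1-\lambda(x))(e_s-e_z)+\lambda(x)e_0],\qquad z\ne s.$$

They have inner product $\gamma$ with $u=(e_0+e_s)/\sqrt2$, and their Lipschitz constant in $x$ is at most $\sqrt6/3<1$. The feature diameter is at most $2\gamma$. So Assumptions 1–3 hold.

Draw $s$ uniformly. Draw in advance the $T$ prompts, the $g$ reference-success indicators for each prompt, and the learner's randomness. Consider a null run with the same draws. In it, the reference always returns $2$ on $U$, the verifier always rejects on $U$, and collar prompts receive fixed dummy data. The null run is independent of $s$.

The true run agrees with the null run unless one of the following occurs:

- a prompt falls in the collar;
- a reference indicator succeeds on $U$;
- the null run submits $s$ to the verifier on $U$.

The first two events have total probability at most $gT\operatorname{cut}_{3\gamma}(U)\le1/4$. The third has probability at most $gT/(M-2)=1/8$.

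The features on $U$ do not depend on $s$. Hence the null output has expected success mass at most $\mu(U)/(M-2)\le\mu(U)/8$ on $U$. If $Y\in[0,\mu(U)]$ is the true output's error mass on $U$, then

$$\mathbb EY\ge\mu(U)\big(1-\tfrac14-\tfrac18-\tfrac18\big)=\mu(U)/2.$$

It follows that $\Pr[Y\ge\mu(U)/4]\ge1/3$. The same bound holds for some fixed $s$. ∎

### C.3 Anchored training and mixtures

*Proof of Theorem 4.3.* By Lemma C.1 and Markov's inequality, with probability at least $1-2\delta$ we have $\|\theta_\tau\|\le r$ and $\bar a_\tau\le K/(\delta T)$.

Let $U=\{\ell_\tau\le0\}$. On this set, $1-p_\tau\ge1/2$. Lemmas A.2 and A.3 give

$$\operatorname{cut}_\rho(U)\le4e^{\rho r}D_\tau+2\,\mathbb E_\mu[p_{\rm ref}(1-p_\tau)]\le8e^{\rho r}\bar a_\tau,\qquad1-R_\tau\le\mu(U)+4\bar a_\tau.$$

This proves the first claim.

Every on-policy update and every $\nabla\ell$ is a nonnegative combination of contrasts. If contrasts have nonnegative inner products, each $p_t(x)$ is therefore nondecreasing. Then $a\ge q_t\ge\frac12(p_t+p_0)(1-p_t)$, and the same proof applies. ∎

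*Proof of Proposition 4.4.* The first bound follows from $\alpha\,\mu(U\cap\{p_{\rm ref}\ge\alpha\})\le\int_Up_{\rm ref}\,d\mu$.

For the second, let $m_j=\mu_j(U)$. Since $\bar p_j\le\int_Up_{\rm ref}\,d\mu_j+1-m_j$,

$$\bar p_jm_j\le\int_Up_{\rm ref}\,d\mu_j+m_j(1-m_j)\le\frac{\int_Up_{\rm ref}\,d\mu_j+\mu_j(\partial_\rho U)}{1-e^{-h\rho}}.$$

Sum with weights $\omega_j$ over the indices with $\bar p_j\ge\alpha$, and use $m_j\le1$ for the others. ∎

## Appendix D. Proofs for the Scaling Laws

*Proof of Theorem 5.1.* Fix $t$, and put $L=\log(1+\gamma^2t)$ and $\Lambda=(L+\log M)/\gamma$. By (A.1), (A.2), and $q\le e^{-\ell}$,

$$\frac d{ds}\|\theta_s-\Lambda u\|^2\le2\,\mathbb E_\mu[q_s(\ell_s-L)]\le2e^{-L-1}\le\frac1{1+\gamma^2t}.$$

Hence $\|\theta_s\|\le\|\theta_0\|+2\Lambda+1/\gamma=r_t$ for all $s\le t$. Also, by (A.1),

$$\gamma^2D^2\le\dot R\le G^2D^2.\tag{D.1}$$

**Part (I).** Lemma A.2 and Jensen's inequality give $R(1-R)/\Gamma_t\le D\le R(1-R)$ on $[0,t]$. Thus

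$$\frac{\gamma^2}{\Gamma_t^2}\le\frac{\dot R}{R^2(1-R)^2}\le G^2.$$

Integration proves the bound on $H$.

Since $R_0\le R\le1$, the derivative of $1/(1-R)$ lies in $[\gamma^2R_0^2/\Gamma_t^2,\,G^2]$. So $1/(1-R_t)=1/(1-R_0)+\kappa t$ for some $\kappa$ in this interval. Set $C_{\rm mid}(t)=1/((1-R_0)\kappa)$ and rearrange.

**Part (II).** Write $\mu=\sum_j\omega_j\mu_j$ with $\omega_j>0$, and let $h$ be the smallest expansion constant. By Theorem 3.1, $\mu_j(S)\in\{0,1\}$. Hence $A=\sum_{j\in I}\omega_j$ for $I=\{j:\mu_j(S)=1\}$, which is nonempty because $A\ge R_0$.

Let $E_t=A-R_t>0$. After some time $t_0$, we have $R_{\mu_j}\ge1/2$ for every $j\in I$. Lemma A.2 then gives

$$E_t\le\sum_{j\in I}\omega_j(1-R_{\mu_j})\le2\Gamma_tD_t.$$

By (D.1), $\dot E_t\le-\gamma^2E_t^2/(4\Gamma_t^2)$. Since $\Gamma_t$ is nondecreasing,

$$E_t\le\frac{4\Gamma_t^2}{\gamma^2(t-t_0)}=O(\log^2t/t).$$

For the lower bound, $|\dot D|\le GD\|\dot\theta\|\le G^2D^2$, so $D_s\ge(1/D_0+G^2s)^{-1}$. Therefore

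$$E_t\ge\gamma^2\int_t^\infty D_s^2\,ds\ge\frac{\gamma^2}{G^2(1/D_0+G^2t)}.\qquad∎$$
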